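# Sorting and Differencing in the Multivariate Partial Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The difference based estimator in the partial linear model sorts the sample, applies one fixed difference sequence and runs least squares. We ask how well it can do when the nonparametric covariate is random and $q$ dimensional and the ordering is chosen optimally. The design density is continuous and positive, the noise in the response and in the regressors is independent of the design, and a vanishing fraction of the differences may be dropped. Let $s$ be the average Hölder smoothness of the two nuisance functions. It is shown that in every dimension some ordering gives root-$n$ asymptotic normality when $s>q/4$, and that none does when $s<q/4$. For $s>q/4$, and for orderings that may use the design density, full efficiency is attainable if and only if $q\le4$. If moreover $q\ge5$ and $s\le2$, the best efficiency is exactly $(4s-q)/\{q(s-1)\}$. For twice differentiable functions this equals $3/5$, $1/3$ and $1/7$ in dimensions five, six and seven.

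**AMS subject classifications:** Primary 62G05; secondary 62G08, 62G20.

**Keywords and phrases:** Asymptotic efficiency, difference sequence, noise shaping, ordering, partial linear model, random design.

## 1. Introduction

Differencing removes an unknown smooth function from a regression without estimating it, and its weights are fixed before the data are seen. It does require the observations to be arranged in a list, and in several dimensions there is no natural list. We study the choice of the list in the model

$$Y_i=X_i'\beta+f(U_i)+\epsilon_i,\qquad X_i=h(U_i)+\eta_i,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i\in\mathbb R^p$ and $U_i\in[0,1]^q$. The unknown functions $f$ and $h$ have smoothness $\alpha$ and $\gamma$, and the intercept is absorbed in $f$.

### Literature Review

Optimal difference sequences were introduced in [9] and applied to the partial linear model in [14, 15]. For $q=1$, Wang, Brown and Cai [13] obtained asymptotic efficiency under the condition $\alpha+\gamma>1/2$. Their Remark 3 sets the multivariate case aside.

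For $q>1$, Yatchew [14, 15] orders the sample so that successive points are close. The steps then have length about $n^{-1/q}$. The resulting bias bound $n^{-2/q}$ is negligible only for $q\le3$, and this has been the stated range of the method. Matching estimators meet a similar barrier [1]. Differences on multivariate lattices are studied in [3, 10]. The multivariate partial linear model is treated in [2] for both fixed and random designs, with efficiency proved for the fixed design.

Methods whose weights are computed from the design are not limited in this way. Series estimators are root-$n$ consistent when $\alpha+\gamma>q/2$ [5], and this threshold is sharp for closely related functionals [12]. We know of no work that optimizes the ordering for fixed weights, or that gives a bound valid for all orderings.

Our constructions borrow error feedback, or noise shaping, from the theory of quantization [4, 6, 8]. The bound for all orderings uses Szegő's lower bound on prediction error [7].

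### Main Results

We show that the restriction $q\le3$ comes from the nearest neighbour ordering and is not inherent in differencing. With another ordering, fixed weights give root-$n$ asymptotic normality whenever $\alpha+\gamma>q/2$, in any dimension.

The true limitation concerns efficiency. Write $s=(\alpha+\gamma)/2$. For every ordering and every difference sequence of order $o(n)$, the efficiency $\theta$ satisfies

$$q\,\{1+\theta(s-1)_+\}\le4s. \tag{2}$$

This bound is sharp when $q/4<s\le2$, and full efficiency is attainable whenever $q\le4$ and $s>q/4$. The orderings that give these last two statements may use the design density. All our constructions drop $o(n)$ differences, while (2) holds whether or not such differences are dropped. The precise assumptions are given in Section 2.

### Estimation Procedure

A *scheme* consists, for each $n$, of three objects:

- a nonrandom difference sequence $d_0,\dots,d_m$ with $\sum d_j=0$, $\sum d_j^2=1$ and $m=o(n)$;
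- a permutation $\pi$ of the sample;
- a set $I\subset\{m+1,\dots,n\}$ of retained positions, with $|I|/n\to1$ in probability.

The pair $(\pi,I)$ is a function of $U_1,\dots,U_n$ and of independent randomization. A scheme may depend on $\alpha$, $\gamma$ and, unless we say otherwise, on the design density. The estimator is that of [13, 14]:

$$D_i=\sum_{j=0}^m d_jY_{\pi(i-j)},\qquad Z_i=\sum_{j=0}^m d_jX_{\pi(i-j)}\quad(i\in I),\qquad \hat\beta=(Z'Z)^{-1}Z'D.$$

The error is counted as infinite when $Z'Z$ is singular.

Our orderings do not try to make the steps short. They choose each point so that its displacement cancels the effect of earlier displacements at the frequencies which the difference sequence lets through.

Section 2 treats root-$n$ consistency and Section 3 treats efficiency. The proofs are collected in Section 4.

## 2. Root-$n$ Consistency in Every Dimension

The triples $(U_i,\eta_i,\epsilon_i)$ are i.i.d., and their three components are mutually independent. The density $g$ of $U_i$ is continuous and strictly positive on $[0,1]^q$. The variables $\eta_i$ and $\epsilon_i$ have mean zero and finite fourth moments, with $\mathrm{Cov}(\eta_i)=\Sigma>0$ and $\mathrm{Var}(\epsilon_i)=\sigma^2>0$.

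Let $\Lambda^\alpha(M)$ be the Hölder ball on the cube. Its members have all partial derivatives of order less than $\alpha$ bounded by $M$, and those of the highest such order $k$ are Hölder continuous with exponent $\alpha-k$ and constant $M$. We assume that $f\in\Lambda^\alpha(M)$ and that each coordinate of $h$ lies in $\Lambda^\gamma(M)$, where $\alpha,\gamma,M>0$.

A scheme is *root-$n$ consistent* if $\sqrt n(\hat\beta-\beta)=O_p(1)$ uniformly over these balls. It *has efficiency* $\theta>0$ if

$$\sqrt n(\hat\beta-\beta)\xrightarrow{L}N(0,\ \theta^{-1}\sigma^2\Sigma^{-1}) \tag{3}$$

along every sequence $(f_n,h_n)$ in the balls. The value $\theta=1$ corresponds to the information bound for normal errors, and is what [13] calls asymptotic efficiency.

**Theorem 1** *Let $q\ge1$ and $\alpha+\gamma>q/2$. Then there is a scheme with $m=O(\log^2n)$ that has positive efficiency. It can be chosen not to depend on $g$.*

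**Remark 1** The ordering makes the differences of all polynomials of a prescribed degree as small as $n^{-1+o(1)}$. Fixed weights thus reduce bias on a random design much as high order differences do on a lattice.

## 3. Best Attainable Efficiency

Put $c_k=\sum_jd_jd_{j+k}$ and

$$\kappa(d)=1+2\sum_{k=1}^mc_k^2.$$

This is the variance inflation factor in Remark 5 of [13]. In one dimension it can be made to tend to one. From dimension five on, root-$n$ consistency keeps it away from one.

**Theorem 2** *If a scheme is root-$n$ consistent, then $\kappa(d)$ is bounded and every limit point $\theta$ of $1/\kappa(d)$ satisfies (2). If the scheme has efficiency $\theta$, then $1/\kappa(d)\to\theta$, and so $\theta$ satisfies (2).*

In particular, no scheme is root-$n$ consistent when $s<q/4$, or when $s=q/4$ and $q\ge5$.

**Theorem 3** *Let $s_0=\min(s,2)$ and suppose $q<4s_0$. Let $0<\theta\le1$ satisfy*

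$$q\,\{1+\theta(s_0-1)_+\}\le4s_0. \tag{4}$$

*Then some scheme with $m=O(\log^2n)$ has efficiency $\theta$. It can be chosen not to depend on $g$ if $\alpha=\gamma$, $\theta<1$ and (4) is strict.*

The two theorems together give the following result.

**Corollary 1** *Suppose $\alpha+\gamma>q/2$. A scheme with efficiency one exists if and only if $q\le4$. If $q\ge5$ and $\alpha+\gamma\le4$, the largest efficiency of a scheme is*

$$\frac{4s-q}{q(s-1)}.$$

| | $q\le4$ | $q=5$ | $q=6$ | $q=7$ | $q\ge8$ |
|---|---|---|---|---|---|
| $s=3/2$ | 1 | 2/5 | none | none | none |
| $s=7/4$ | 1 | 8/15 | 2/9 | none | none |
| $s=2$ | 1 | 3/5 | 1/3 | 1/7 | none |

TABLE 1. *The best efficiency. The entry "none" means that no scheme is root-$n$ consistent.*

**Remark 2** Here is an informal reading of (2) for $s>1$. To remove the rough parts of $f$ and $h$, the list must be predictable at the scale $\rho=n^{-1/(4s)}$. To remove linear functions, the coordinates of the list must have amplitude $n^{-1/4}$ on a fraction $\theta$ of the frequencies. Such lists fill a volume of about $(\rho^{1-\theta}n^{-\theta/4})^{qn}$. There are only $n!$ orderings, so one needs $n(\rho^{1-\theta}n^{-\theta/4})^q\ge1$, which is (2).

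**Remark 3** For $q\ge5$ and $s>\max(2,q/4)$ we have not determined the best efficiency. It is positive by Theorem 1 and less than $4/q$ by Theorem 2. For $q\le7$ it is at least $8/q-1$ by Theorem 3. All the results are asymptotic, and no claim is made about moderate sample sizes.

**Remark 4** For the schemes constructed here, the proof of Lemma 1 below also gives $Z'Z/n\to\Sigma$ and $\|D-Z\hat\beta\|^2/n\to\sigma^2$ in probability. Hence the $F$ test of [13] for linear hypotheses on $\beta$ keeps its asymptotic level once the statistic is divided by $\kappa(d)$.

## 4. Proofs

We first prove four lemmas, then the two constructions, and finally Theorem 2. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $C$ is a constant that may change from line to line. A function and the vector of its values at the design points share one symbol.

Let $\hat d(\omega)=\sum_jd_je^{ij\omega}$. Integrals in $\omega$ are taken with respect to the uniform probability on $[-\pi,\pi]$, so that $\int|\hat d|^2=1$ and $\int|\hat d|^4=\kappa(d)$.

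Define $T$ by $D=TY$ and put $A=T'T$. Then

$$\hat\beta-\beta=(X'AX)^{-1}X'A(f+\epsilon).$$

We have $TT'=(c_{|i-j|})_{i,j\in I}$, and each lag between $-m$ and $m$ occurs at least $n-m-2(n-|I|)$ times and at most $n$ times. Therefore

$$\mathrm{tr}A=|I|,\qquad(1-o_p(1))\,n\kappa(d)\le\mathrm{tr}A^2\le n\kappa(d),\qquad\|A\|_{op}\le\sup|\hat d|^2\le\sqrt{(2m+1)\kappa(d)}. \tag{5}$$

### 4.1. Technical Lemmas

**Lemma 1** *(a) If $1/\kappa(d)\to\theta>0$, then (3) holds for $f=0$, $h=0$.*

*(b) If in addition $\sup|\hat d|=O(1)$, then (3) holds along every sequence $(f,h)$ for which*

$$\|Tf\|^2+\|Th\|^2=o_p(n),\qquad h'Af=o_p(\sqrt n). \tag{6}$$

*(c) A root-$n$ consistent scheme has bounded $\kappa(d)$.*

**Proof.** Condition on the design and on $T$. For symmetric $B$, the entries of $\eta'B\eta-(\mathrm{tr}B)\Sigma$ have mean zero and variance at most $C\,\mathrm{tr}B^2$.

In case (a), (5) gives $\mathrm{tr}A^4=o(n^2)$. Hence $\eta'A\eta/n\to\Sigma$ and $\eta'A^2\eta/n\to\Sigma/\theta$ in probability. Also

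$$\sum_iE\|(A\eta)_i\|^4\le C\sum_i(A^2)_{ii}^2\le C\,\mathrm{tr}A^4=o(n^2).$$

Lyapunov's theorem, applied given $(T,\eta)$, shows that $\eta'A\epsilon/\sqrt n\to N(0,\sigma^2\Sigma/\theta)$. This proves (a).

In case (b), $X'AX=\eta'A\eta+o_p(n)$. The terms $\eta'Af$ and $h'A\epsilon$ have conditional second moments at most $C\|A\|_{op}(\|Tf\|^2+\|Th\|^2)=o_p(n)$. So $X'A(f+\epsilon)=\eta'A\epsilon+o_p(\sqrt n)$, and (b) follows.

For (c), take $f=0$ and $h=0$. Since $\eta'A\eta=O_p(n)$, we must have $\eta'A\epsilon=O_p(\sqrt n)$. The first coordinate of this vector has conditional second moment $\sigma^2\Sigma_{11}\mathrm{tr}A^2$ and fourth moment at most $C(\mathrm{tr}A^2)^2$. The Paley–Zygmund inequality gives $\mathrm{tr}A^2=O_p(n)$, and (5) completes the proof. ∎

For $0<\theta<1$ let $\Omega=\{\omega:|\omega|\le\pi(1-\theta)\}$.

**Lemma 2** *There are difference sequences of order $m=2\lceil\log^2n\rceil$ such that $\kappa(d)\to1/\theta$ and, for large $n$, $|\hat d|\le2/\sqrt\theta$ everywhere and $|\hat d|\le1/n$ on $\Omega$.*

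**Proof.** Let $k=m/2$ and $\tau=(\log n)^{-1/4}$. Convolve the indicator of $\{|\omega|\ge\pi(1-\theta)+\tau\}$, on the circle, with the probability density proportional to $\cos^{2k}(\omega/2)$. This density is at most $2\sqrt k\,e^{-k\omega^2/4}$ on $[-\pi,\pi]$.

The result $B$ is an even trigonometric polynomial of degree at most $k$ with $0\le B\le1$. It is $o(1/n)$ uniformly on $\Omega$ and tends to one off $\Omega$. Thus $\int B^2\to\theta$ and $\int B^4\to\theta$. Take $\hat d(\omega)$ proportional to $e^{ik\omega}\{B(\omega)-B(0)\}$. ∎

The next lemma extracts from the sample many short lists that follow a prescribed feedback rule. Let $L=\lceil\log^3n\rceil$ and $r=n^{-b}$, where $0<b<1/q$. A *rule* maps inputs $\xi_1,\dots,\xi_L\in[0,r]^q$ to

$$w_t=F_t(\xi_1,\dots,\xi_{t-1})+\xi_t,\qquad t=1,\dots,L.$$

We require that the $F_t$ are continuous and that $\max_t\|w_t\|=O(n^{-a_0})$ uniformly in the inputs, for some $a_0>0$. A *run* is a sequence $(V+w_1,\dots,V+w_L)$ of points of the cube, with $V\in[0,1]^q$.

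Let $g_n$ be obtained by restricting $g$ to the points at distance at least $3/\log n$ from the boundary, mollifying at scale $1/\log n$, and normalizing. Then $g_n\le(1+o(1))g$ uniformly, each derivative of $g_n$ is bounded by $n^{o(1)}$, and $g_n$ vanishes within $2/\log n$ of the boundary. In a *random run*, $V$ has density $g_n$, the $\xi_t$ are uniform on $[0,r]^q$, and all of these are independent.

**Lemma 3** *For any rule one can construct, from the design and independent randomization, $N=(1-o(1))n/L$ i.i.d. random runs whose $NL$ points are, with probability tending to one, distinct design points.*

**Proof.** Put $J=L^2$ and consider the cells $Q$ of a grid of mesh $r/J$ that lie inside the cube. Let $g_Q=\min_Qg$. Keep a design point $U_i\in Q$ with probability $g_Q/g(U_i)$. The number of kept points in $Q$ is binomial with mean $ng_Q|Q|$, and given these numbers the kept points are independent and uniform in their cells. Extend the list of kept points in each cell by artificial uniform points. This gives independent infinite lists of i.i.d. uniform points.

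We now make repeated attempts to build a run. An attempt starts by drawing $V$ from $g_n$. At step $t$, cover the target cube $V+F_t+[0,r]^q$ by the block of $(J+1)^q$ cells whose lowest cell contains $V+F_t$. For large $n$ this block lies inside the unit cube. Choose one of its cells uniformly and take the next unused point from that cell's list. If the point lies in the target cube, it defines $\xi_t$. Otherwise the attempt is abandoned.

Given the past, the point taken is uniform on the block. It is therefore accepted with the constant probability $(1+1/J)^{-q}$, and an accepted $\xi_t$ is uniform. It follows that the attempts are i.i.d. and that a completed attempt is a random run. An attempt is completed with probability at least $1-q/L$.

Given survival to step $t$ and given $\xi_1,\dots,\xi_{t-1}$, the point $V$ still has density $g_n$. The block contains a given cell $Q$ only if $V$ falls in a certain cube of volume $(J+1)^q|Q|$, at distance $o(1)$ from $Q$. So an attempt uses $Q$ at step $t$ with probability at most $(1+o(1))g_Q|Q|$, uniformly in $Q$ and $t$.

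Fix $\zeta>0$ and consider the first $N'=\lfloor(1-\zeta)n/L\rfloor$ attempts. The quantity $n|Q|/L$ grows like a positive power of $n$. Chernoff's inequality and a union bound show that, with probability tending to one, for all $Q$ and $t$:

- the cell $Q$ is used at step $t$ at most $(1-\zeta/2)ng_Q|Q|/L$ times;
- the cell $Q$ holds at least $(1-\zeta/2)ng_Q|Q|$ kept points.

On this event no artificial point is used. The same is true when $\zeta\to0$ slowly enough.

Let $N=\lfloor(1-L^{-1/2})N'\rfloor$ and take the first $N$ completed attempts. They are i.i.d. random runs. By Markov's inequality they are among the first $N'$ attempts with probability tending to one. ∎

A rule now defines a scheme. Take $d$ from Lemma 2, list the runs one after another, put the unused observations last, and retain the differences that lie within a single run. On the exceptional event of Lemma 3 use any ordering. Since $m/L\to0$, we have $|I|/n\to1$ in probability. For a run we write

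$$\Delta_t\phi=\sum_jd_j\phi(V+w_{t-j}),\qquad m<t\le L.$$

When (6) follows from bounds on $\Delta_t$ that hold for *every* run, one can instead use a largest family of disjoint runs among the design points. That scheme does not involve $g$, and Lemma 3 shows that it too has $|I|/n\to1$.

The last lemma is deterministic. For $I\subset\{m+1,\dots,n\}$ define $(T_Iy)_i=\sum_jd_jy_{i-j}$, $i\in I$. For a label sequence $\ell\in\{1,\dots,K\}^n$ let $E_\ell$ be the $n\times K$ matrix whose $i$th row is the coordinate vector $e_{\ell_i}$. Given $\zeta_n\to0$, call $(I,\ell)$ *admissible* if $|I|\ge(1-\zeta_n)n$ and some matrix $\Phi$ satisfies

$$\|\Phi-E_\ell\|^2+\|T_I\Phi\|^2\le\zeta_nn.$$

**Lemma 4** *If $\kappa(d)\le\kappa_0$ and $K\le n^C$, then there are at most $n^{o(n)}$ admissible pairs.*

**Proof.** There are at most $2^n$ sets $I$, so fix one. We show that almost every label is determined by the labels before it.

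Fix $0<\lambda<1/2$. Let $A_I=T_I'T_I$, and let $\bar A=(c_{|i-j|})$ be the $n\times n$ Toeplitz matrix with symbol $|\hat d|^2$. Since $m\le\zeta_nn$, the difference $\bar A-A_I$ is a sum of $n+m-|I|\le2\zeta_nn$ matrices $vv'$ with $\|v\|\le1$. Put

$$W=\lambda\,\mathrm{Id}+\min(A_I,1/\lambda),\qquad\bar W=\lambda\,\mathrm{Id}+\bar A,$$

where the minimum is applied to the eigenvalues. Then $W\le\bar W$. Each rank one term raises the log determinant by at most $\log(1+1/\lambda)$, and truncating an eigenvalue $x$ lowers it by at most $\lambda x$. So for large $n$,

$$\log\det\bar W-\log\det W\le2\zeta_nn\log(1+1/\lambda)+\lambda\,\mathrm{tr}A_I\le2\lambda n. \tag{7}$$

Write $W=R'R$ and $\bar W=\bar R'\bar R$, with $R$ and $\bar R$ lower triangular. Then

$$R_{ii}^2=\min\{y'Wy:\ y_i=1,\ y_j=0\text{ for }j<i\},$$

and similarly for $\bar R$. Hence $R_{ii}^2\le\bar R_{ii}^2$.

A polynomial $G$ with $G(0)=1$ has $\int\log|G(e^{i\omega})|\ge0$. Jensen's inequality therefore gives Szegő's bound

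$$\bar R_{ii}^2\ge\exp\int\log(\lambda+|\hat d|^2).$$

By the Paley–Zygmund inequality, $|\hat d|^2\ge1/2$ on a set of measure $\nu=1/(4\kappa_0)$. Thus $\bar R_{ii}^2\ge\lambda^{1-\nu}/2$. By (7), all but $3\lambda n$ indices satisfy

$$R_{ii}^2\ge\bar R_{ii}^2/2\ge\lambda^{1-\nu}/4.$$

If $(I,\ell)$ is admissible and $n$ is large, then

$$\|RE_\ell\|^2\le\lambda n+2\|T_I\Phi\|^2+2\lambda^{-1}\|\Phi-E_\ell\|^2\le2\lambda n.$$

The $i$th row of $RE_\ell$ has the form $R_{ii}(e_{\ell_i}-z_i)$, where $z_i$ is a function of $\ell_1,\dots,\ell_{i-1}$. It follows that $\|e_{\ell_i}-z_i\|^2<1/2$ for all but $3\lambda n+16\lambda^\nu n\le19\lambda^\nu n$ indices.

At most one coordinate vector is that close to $z_i$. So $\ell$ is determined by the exceptional indices and their labels, which leaves at most $2^nK^{19\lambda^\nu n}$ possibilities. Since $\lambda$ is arbitrary, the lemma follows. ∎

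### 4.2. Proof of Theorem 1

The run will stay close to a periodic pattern. Each rounding error will be cancelled, near the frequency $\pi$, by small later corrections.

Let $\Psi(v)$ be the vector of all monomials in $v\in\mathbb R^q$ of degrees $1,\dots,\lceil\max(\alpha,\gamma)\rceil$. The directional derivatives of $\Psi$ span the whole target space, because a polynomial with zero gradient is constant. Hence there are an odd integer $P$, points $v_j$, directions $y_j$ and linear functionals $\lambda_j$ such that

$$u=\sum_{j=1}^P\lambda_j(u)\psi_j\quad\text{for all }u,\qquad\psi_j=D\Psi(v_j)y_j.$$

Extend $v_j,y_j,\lambda_j,\psi_j$ to all integers with period $P$. None of these objects depends on $n$.

Choose $1/(4s)<a<b<1/q$. Put $\rho=n^{-a}$, $r=n^{-b}$, $\tau=r/\rho$ and $k=\lfloor\frac12\log(1/\tau)\rfloor$. Then $4^k\tau\to0$. Write $(1-x)^{-j/P}=\sum_la_{jl}x^l$, and note that $0\le a_{jl}\le1$ for $1\le j\le P$. Define

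$$G_j(z)=(-z)^j\sum_{l<k}a_{jl}(1+z^P)^l,\qquad\sum_{j=1}^PG_j(z)=\sum_{l\ge1}\Gamma_lz^l.$$

The polynomial $G_j$ contains only positive powers congruent to $j$ modulo $P$. The absolute values of its coefficients sum to at most $2^k$.

Let $z=-e^{i\varphi}$ with $P|\varphi|\le1/2$. Since $P$ is odd, $1+z^P=1-e^{iP\varphi}$, and the untruncated series equals $(-z)^{-j}$. Thus $|1-G_j(z)|\le2(P|\varphi|)^k$. Since $k$ is of exact order $\log n$, we can fix $0<\theta<1/(2\pi P)$ so small that, for large $n$,

$$|1-G_j(e^{i\omega})|\le2/n\qquad\text{for }\omega\notin\Omega. \tag{8}$$

Define the rule recursively by

$$x_t=-\sum_{1\le i<t}\Gamma_{t-i}\lambda_t(u_i),\qquad w_t=\rho(v_t+x_ty_t)+\xi_t,\qquad u_t=\Psi(w_t/\rho)-\Psi(v_t)-x_t\psi_t.$$

We have $|x_t|\le C_12^k\max_{i<t}\|u_i\|$. When $|x_t|\le1$, Taylor's formula gives $\|u_t\|\le C_2(\tau+x_t^2)$. Since $4^k\tau\to0$, induction on $t$ shows that, for large $n$ and all inputs, $x_t^2\le\tau$ and $\|u_t\|\le2C_2\tau$. In particular $\|w_t\|\le C\rho$, so Lemma 3 applies.

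Set $u_t=0$ for $t>L$, and define $x_t$ for all $t\ge1$ by the same formula. By periodicity,

$$S(z):=\sum_{t\ge1}(u_t+x_t\psi_t)z^t=\sum_{i=1}^Lz^i\sum_{j=1}^P\{1-G_j(z)\}\lambda_{i+j}(u_i)\psi_{i+j}.$$

On the unit circle $\|S\|\le CL2^k\tau\le CL$, and off $\Omega$ we have $\|S\|\le CL/n$ by (8). By Lemma 2, $\|\hat dS\|\le CL/n$ everywhere, so the Fourier coefficients of $\hat dS$ obey the same bound.

The sequence $\Psi(v_t)$ has odd period $P$. Its frequencies therefore satisfy $|\omega|\le\pi(1-1/P)$ and lie in $\Omega$. Since $\Psi(w_t/\rho)=\Psi(v_t)+u_t+x_t\psi_t$ for $t\le L$, we conclude that

$$\Big\|\sum_jd_j\Psi(w_{t-j}/\rho)\Big\|\le CL/n,\qquad m<t\le L.$$

Expand $f$ and $h$ about $V$, and use $\sum d_j=0$ and $\sum|d_j|\le\sqrt{m+1}$. For every run,

$$|\Delta_tf|\le n^{o(1)}(n^{-1}+\rho^\alpha),\qquad\|\Delta_th\|\le n^{o(1)}(n^{-1}+\rho^\gamma).$$

Since $\rho^{\alpha+\gamma}=n^{-2sa}$ and $2sa>1/2$, condition (6) holds uniformly over the balls. Lemma 1(b) shows that the scheme has efficiency $\theta$. The bounds hold for every run, so the version that does not involve $g$ may be used. ∎

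### 4.3. Proof of Theorem 3

Suppose first that $\theta<1$ and that (4) is strict. Choose $0<s_1<s_0$ and $a>1/(4s_1)$ such that

$$b=a\{1+\theta(s_1-1)_+\}<1/q.$$

Put $\rho=n^{-a}$, $\delta=\rho^{\max(s_1,1)}$ and $r=n^{-b}=\rho^{1-\theta}\delta^\theta$. For $|z|<1$ define

$$H(z)=\sum_{j\ge0}H_jz^j=\exp\Big\{\frac2\pi\log\frac\rho\delta\ \sum_{j\ge1}\frac{\sin(j\pi(1-\theta))}{j}z^j\Big\}.$$

The real part of the exponent is the Poisson integral of $\{1_\Omega-(1-\theta)\}\log(\rho/\delta)$. Hence $H$ is bounded, its coefficients are real, and $H_0=1$. On the unit circle $r|H|=\rho$ on $\Omega$ and $r|H|=\delta$ off $\Omega$, almost everywhere. This is a minimum phase noise shaping filter of the kind used in [6].

We use the rule $w_t=\sum_{j<t}H_j\xi_{t-j}$. Apply the Cauchy–Schwarz inequality and Parseval's identity, first to $H$ and then to $\hat dH$. Since $\rho/n\le\delta$, Lemma 2 gives

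$$\|w_t\|\le C\sqrt L\,\rho,\qquad\Big\|\sum_jd_jw_{t-j}\Big\|\le C\sqrt L\,\delta\quad(m<t\le L). \tag{9}$$

A Taylor expansion of order at most one then shows that, for every run,

$$|\Delta_tf|\le n^{o(1)}\rho^{\min(\alpha,s_1)},\qquad\|\Delta_th\|\le n^{o(1)}\rho^{\min(\gamma,s_1)}. \tag{10}$$

This proves the first part of (6). If $\alpha=\gamma$ it proves the second part too, because $2s_1a>1/2$. In that case the scheme that does not involve $g$ may be used.

For general $\alpha$ and $\gamma$ we use the random runs of Lemma 3. It suffices to treat one coordinate of $h$. With probability tending to one, $h'Af$ equals a sum of $N$ i.i.d. copies of $\sum_t\Delta_tf\,\Delta_th$. By (10) this sum has variance $o(n)$. It remains to bound its mean.

Multiply $f$ and $h$ by a smooth cutoff that is supported in the open cube, equals one at distance at least $1/\log n$ from the boundary, and has derivatives bounded by powers of $\log n$. This does not change their values on the random runs. Put $\alpha_1=\alpha s_1/s<\alpha$ and $\gamma_1=\gamma s_1/s<\gamma$. The modified functions have norms at most $n^{o(1)}$ in the $L^2$ Sobolev spaces $\mathcal H^{\alpha_1}(\mathbb R^q)$ and $\mathcal H^{\gamma_1}(\mathbb R^q)$.

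Condition on the inputs $\xi$. As an operator on functions of $V$, $\Delta_t$ is the Fourier multiplier with symbol $\sum_jd_j\exp(ix'w_{t-j})$. By (9), and since $s_1\le2$, the modulus of this symbol is at most

$$n^{o(1)}\min\{1,\ \rho\|x\|,\ \delta\|x\|+\rho^2\|x\|^2\}\le n^{o(1)}\rho^{s_1}(1+\|x\|)^{s_1}.$$

So $\Delta_tf$ and $\Delta_th$ have norms at most $n^{o(1)}\rho^{s_1}$ in $\mathcal H^{\alpha_1-s_1}$ and $\mathcal H^{\gamma_1-s_1}$ respectively. These spaces are dual to each other, because $\alpha_1+\gamma_1=2s_1$. Multiplication by $g_n$ has norm at most $n^{o(1)}$ on each of them. Since $V$ is independent of the inputs,

$$|E(\Delta_tf\,\Delta_th\mid\xi)|=\Big|\int g_n\,\Delta_tf\,\Delta_th\Big|\le n^{o(1)}\rho^{2s_1}.$$

The mean of the whole sum is thus at most $n^{1-2s_1a+o(1)}=o(\sqrt n)$ in absolute value. So (6) holds uniformly over the balls, and Lemma 1(b) applies.

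Finally, suppose that $\theta=1$ or that equality holds in (4). Since $q<4s_0$, every $\theta'\in(0,\theta)$ falls under the case just treated. For each such $\theta'$, the hypotheses of Lemma 1(b) hold uniformly in $(f,h)$, and $\sup|\hat d|\le2/\sqrt{\theta'}$. They continue to hold, with limit $\theta$, when $\theta'$ increases to $\theta$ slowly enough with $n$. ∎

### 4.4. Proof of Theorem 2

Boundedness of $\kappa(d)$ is Lemma 1(c). If the scheme has an efficiency, Lemma 1(a) identifies it with every limit point of $1/\kappa(d)$. Passing to a subsequence, it remains to prove (2) when $1/\kappa(d)\to\theta$.

*Step 1: consistency forces small differences.* Let $\phi=\phi_n$ be a function, possibly random but independent of everything else. Suppose that nonrandom numbers $\mu_1,\mu_2>0$ satisfy $\mu_1\phi\in\Lambda^\alpha(M)$, $\mu_2\phi\in\Lambda^\gamma(M)$ and $\mu_2/\mu_1=o(\sqrt n)$. We claim that

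$$\mu_1\mu_2\|T\phi\|^2=O_p(\sqrt n). \tag{11}$$

Take $h=(\pm\mu_2\phi,0,\dots,0)'$, and let $Z_\pm$ be the corresponding matrices of differences, formed with the same design and noise. The estimates under $f=\mu_1\phi$ and under $f=0$ differ by $\mu_1(Z_\pm'Z_\pm)^{-1}Z_\pm'T\phi$. By uniform root-$n$ consistency this is $O_p(n^{-1/2})$. Since $\|T\eta\|^2=O_p(n)$, it follows that

$$\mu_1Z_\pm'T\phi=O_p(n^{-1/2})\,(n+\mu_2^2\|T\phi\|^2).$$

Subtracting the first coordinates of these two relations gives

$$2\mu_1\mu_2\|T\phi\|^2=O_p(\sqrt n)+o_p(1)\,\mu_1\mu_2\|T\phi\|^2,$$

which proves (11).

*Step 2: the ordered design lies in a fixed set.* Applied to the coordinate functions, (11) gives $\|TU\|^2=O_p(\sqrt n)$.

Next fix $0<a<1/(4s)$, put $\rho=1/\lceil n^a\rceil$, and divide the unit cube into $K=\rho^{-q}$ cubes $Q_k$ of side $\rho$. Let $\phi_k$ be a smooth function with values in $[0,1]$, supported in $Q_k$ and equal to one at distance more than $\rho/\log n$ from the boundary of $Q_k$. We can choose it with derivatives of order $j$ bounded by $C_j(\log n/\rho)^j$.

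Let $\phi=\sum_k\pm\phi_k$ with independent random signs. We may take $\mu_1$ and $\mu_2$ to be small multiples of $(\rho/\log n)^\alpha$ and $(\rho/\log n)^\gamma$. Then

$$\mu_2/\mu_1\le1/(\mu_1\mu_2)=n^{2sa+o(1)}=o(\sqrt n).$$

So (11) gives $\|T\phi\|^2=o_p(n)$.

Let $\Phi=(\phi_k(U_{\pi(i)}))_{i,k}$. Averaged over the signs, $\|T\phi\|^2$ has mean $\|T_I\Phi\|^2$ and second moment at most $3\|T_I\Phi\|^4$. The Paley–Zygmund inequality gives $\|T_I\Phi\|^2=o_p(n)$.

Let $\ell_i$ be the index of the cube containing $U_{\pi(i)}$. Then $\|\Phi-E_\ell\|^2$ is at most the number of design points within $\rho/\log n$ of the boundary of their cube, which is $o_p(n)$. Hence there is a sequence $\zeta_n\to0$ such that, with probability tending to one, $(I,\ell)$ is admissible and the ordered design belongs to

$$\mathcal S(I,\ell)=\{u\in Q_{\ell_1}\times\dots\times Q_{\ell_n}:\ \|T_Iu\|^2\le\sqrt n\log n\}.$$

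Let $\mathcal S$ be the union of these sets over all admissible pairs. The set $\mathcal S$ is not random.

*Step 3: the volume of $\mathcal S$.* Fix an admissible pair. We have $\mathrm{tr}A_I=|I|$ and $\mathrm{tr}A_I^2\le n\kappa(d)$. By the Cauchy–Schwarz inequality, the number of eigenvalues of $A_I$ that exceed $1/\log n$ is at least

$$\frac{(|I|-n/\log n)^2}{n\kappa(d)}=(\theta-o(1))n.$$

Choose $k=(\theta-o(1))n$ corresponding orthonormal eigenvectors, and project each of the $q$ columns of $u$ on their span.

The image of $\mathcal S(I,\ell)$ lies in a ball of dimension $qk$ and radius $\sqrt n\cdot n^{-1/4}\log n$. Its image under the complementary projection lies in a ball of dimension $q(n-k)$ and radius $\sqrt{qn}\,\rho$. A ball of radius $x\sqrt n$ in dimension $j\le qn$ has volume at most $C^nx^j$. Therefore

$$\mathrm{vol}\,\mathcal S(I,\ell)\le n^{o(n)}\big(\rho^{1-\theta}n^{-\theta/4}\big)^{qn}.$$

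The volume is also at most $\rho^{qn}$. Lemma 4 now gives

$$\mathrm{vol}\,\mathcal S\le n^{-qn\{a+\theta(1/4-a)_+\}+o(n)}.$$

The probability that some ordering of the design lies in $\mathcal S$ is at most $n!\,(\max g)^n\,\mathrm{vol}\,\mathcal S$. By Step 2 this probability tends to one. Hence $q\{a+\theta(1/4-a)_+\}\le1$. Letting $a$ increase to $1/(4s)$ gives (2). ∎
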